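\documentclass{amsart}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emp}{\varnothing}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}

\title[A phase transition between GUE and semicircular variables]{A phase transition in the interpolation between GUE matrices and free semicircular variables}
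\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Parraud's asymptotic expansion comes from the path $Y_t = t^{1/2} X + (1-t)^{1/2} S$ joining a free semicircular $d$-tuple $S$ to $d$ independent $N \times N$ GUE matrices $X$. We show that for $d \geq 2$ this path has a phase transition at $t = 1/d$ as $N \to \infty$. For fixed $t < 1/d$, with probability tending to one, $\mathrm{C}^*(Y_t)$ is generated by an exact free semicircular family whose distance from $Y_t$ in operator norm is of order at most $1/N$. In this phase we also find the joint limit law of the rescaled Wasserstein distance, non-microstates entropy, and Fisher information relative to $S$. For fixed $t > 1/d$, with probability tending to one, $K_0(\mathrm{C}^*(Y_t))$ has a class of trace $1/N$, so that $\mathrm{C}^*(Y_t) \not\cong \mathrm{C}^*(S)$, and all three quantities stay bounded away from zero.
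\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $X^{(N)}$ be a $d$-tuple of independent $N \times N$ GUE matrices, and let $S$ be a free semicircular $d$-tuple generating a von Neumann algebra $\cM$. In the free product $(\M_N * \cM, \tau)$, form
\begin{equation} \label{eq:path}
Y_t^{(N)} = t^{1/2} X^{(N)} + (1-t)^{1/2} S, \qquad t \in [0,1].
\end{equation}
Collins, Guionnet, and Parraud \cite{CGP} used this interpolation to compare GUE matrices with their free limit, and Parraud \cite{Parraud} derived from it an expansion to all orders in $1/N^2$. Jekel \cite[\S 4]{JekelComb} gave a genus expansion along the whole path and expressed the $t$-derivative of $\E\, \tau[f(Y_t^{(N)})]$ as $1/N^2$ times a term built from crossing derivatives of $f$.

In these works the path is a means of computation. Here we ask about the operators on it: \emph{up to what time is $Y_t^{(N)}$ a semicircular family up to a change of variables?} At $t = 0$ it generates the projectionless algebra $\mathrm{C}^*(S)$, and at $t=1$ it generates $\M_N$. No fixed polynomial can locate the change. Jekel's formula shows that expected traces move by $O(1/N^2)$ over the entire path, and for every $t$ the norms of polynomials converge to their semicircular values by \cite{HT,Skoufranis}.

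Earlier results concern the two ends of the path. Gangbo, Jekel, Nam, and Shlyakhtenko \cite[Proposition 1.7]{GJNS} proved that a Wasserstein limit of laws of matrices generates an amenable algebra. So for $d \geq 2$, the tuple $X^{(N)}$ does not approach $S$ in the distance of Biane and Voiculescu \cite{BV}. At the other end, Guionnet and Shlyakhtenko \cite{GS} showed that a tuple generates $\mathrm{C}^*(S)$ if its conjugate variables are close enough to the generators in a power series norm; see also \cite{DGS}. More recently, Jekel \cite[\S 3]{JekelUnif} bounded the free Fisher information from above in terms of free cumulants. As far as we know, these results give neither the time of the transition nor an obstruction to isomorphism for fixed $t<1$ and large $N$. We will see that one number, $t = 1/d$, governs the $\mathrm{C}^*$-algebra, the Wasserstein distance, the entropy, and the Fisher information.

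The rest of the paper is arranged as follows:
\begin{itemize}
\item \S \ref{subsec:statement} states the results and \S \ref{subsec:origin} explains the value $1/d$.
\item \S \ref{sec:prelim} collects what we need about Appell polynomials, semicirculars, and GUE matrices.
\item \S \ref{sec:transport} constructs free transport from an $\ell^2$ bound on free cumulants.
\item \S \ref{sec:sub} estimates the cumulants of GUE matrices and treats $t \leq 1/d$.
\item \S \ref{sec:super} treats $t > 1/d$ and constructs the projection of trace $1/N$.
\end{itemize}

\subsection{Statement of the results} \label{subsec:statement}

Throughout, $d \geq 2$ and $t$ are fixed while $N \to \infty$. \emph{With high probability} means on events whose probability tends to $1$. We write $Z_N = O_{\mathbb{P}}(1/N)$ if the sequence $N Z_N$ is tight. The usual and normalized traces on $\M_N$ are $\Tr$ and $\tr$, and all $\mathrm{C}^*$-algebras are unital.

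\begin{theorem} \label{thm:algebra}
Let $d \geq 2$ and $t \in [0,1]$.
\begin{enumerate}[(1)]
\item If $t < 1/d$, then with high probability $\mathrm{C}^*(Y_t^{(N)})$ is generated by a standard free semicircular $d$-tuple $S^{(N)}$, which can be chosen so that $\max_i \|Y_{t,i}^{(N)} - S_i^{(N)}\| = O_{\mathbb{P}}(1/N)$.
\item If $t > 1/d$, then with high probability there is a projection $p \in \mathrm{C}^*(Y_t^{(N)}) \otimes \M_N$ with
\[
(\tau \otimes \Tr)(p) = 1/N.
\]
In particular, $\mathrm{C}^*(Y_t^{(N)})$ is not isomorphic to $\mathrm{C}^*(S)$.
\end{enumerate}
\end{theorem}

For the quantitative statement we need three measures of the distance to the semicircular law. Here $\partial_i$ is the free difference quotient on $\C\langle x_1,\dots,x_d \rangle$.

\begin{definition}
Let $Y$ be a self-adjoint $d$-tuple in a tracial von Neumann algebra.
\begin{itemize}
\item $d_W(Y)$ is the infimum of $(\sum_i \|Y_i - S_i'\|_2^2)^{1/2}$ over free semicircular families $S'$ in tracial von Neumann algebras containing $\mathrm{W}^*(Y)$.
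\item $I(Y) = \sum_i \|Y_i - \xi_i\|_2^2$, where the conjugate variables $\xi_i \in L^2(\mathrm{W}^*(Y))$ are determined by $\tau(\xi_i f(Y)) = \tau \otimes \tau (\partial_i f(Y))$ for all polynomials $f$. If they do not exist, $I(Y) = \infty$.
\item $H(Y) = \int_0^1 I(sY + (1-s^2)^{1/2} S)\, ds/s$, with $S$ free from $Y$.
\end{itemize}
\end{definition}

In terms of Voiculescu's non-microstates entropy \cite{Voiculescu}, $H(Y) = \frac12 \sum_i \|Y_i\|_2^2 + \frac{d}{2} \log 2\pi - \chi^*(Y)$. Let
\[
\nu_n = \frac{1}{n} \sum_{k \mid n} \varphi(k)\, d^{n/k}
\]
be the number of words of length $n$ in $d$ letters up to rotation, where $\varphi$ is Euler's function. Let $Q_1, Q_2, \dots$ be independent chi-square random variables, $Q_n$ having $\nu_n$ degrees of freedom.

\begin{theorem} \label{thm:distances}
Let $d \geq 2$ and $t \in [0,1]$, and write $Y = Y_t^{(N)}$.
\begin{enumerate}[(1)]
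\item If $t < 1/d$, then jointly in distribution,
\[
N^2 \bigl( d_W(Y)^2,\ 2H(Y),\ I(Y) \bigr) \longrightarrow \Bigl( \sum_{n \geq 1} \frac{t^n Q_n}{n},\ \sum_{n \geq 1} t^n Q_n,\ \sum_{n \geq 1} n t^n Q_n \Bigr).
\]
\item If $t = 1/d$, then $d_W(Y)$ and $H(Y)$ tend to $0$ in probability.
\item If $t > 1/d$, there is $\delta = \delta(d,t) > 0$ such that $I(Y) \geq 2H(Y) \geq d_W(Y)^2 \geq \delta$ with high probability.
\end{enumerate}
\end{theorem}

Thus $Y_t^{(N)}$ converges to $S$ in Wasserstein distance, or in entropy, if and only if $t \leq 1/d$. We do not determine the $\mathrm{C}^*$-algebra or the Fisher information at $t = 1/d$ itself, and we make no claim about the von Neumann algebra for $t \geq 1/d$.

\subsection{Origin of the threshold} \label{subsec:origin}

The two halves of the proof rest on two different counts, which we describe informally.

First, each free cumulant of $X^{(N)}$ differs from its semicircular value by about $1/N$. Along \eqref{eq:path}, the error in a cumulant of order $n$ is multiplied by $t^{n/2}$. There are $d^n$ such cumulants, so the sum of the squared errors is about $N^{-2} \sum_n (dt)^n$. To reach the threshold, we need a transport theorem that uses only an $\ell^2$ norm of the cumulants with an arbitrarily slow exponential weight. This is Proposition \ref{prop:transport}.

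Second, let $W_w$ be the Chebyshev polynomial associated to a word $w$. The total correlation $\sum_{|w| = n} \tau(W_w(Y_t^{(N)}) W_w(X^{(N)})^*)$ is about $d^n t^{n/2}$. An exact semicircular family, however it is positioned relative to $\M_N$, can achieve only $O(n d^{n/2})$. For $dt > 1$ the excess grows exponentially, and we turn it into a spectral gap in $\mathrm{C}^*(Y_t^{(N)}) \otimes \M_N$.

Both counts have familiar relatives. The condition $dt > 1$ is the Kesten--Stigum condition \cite{KS} for a $d$-ary tree with correlation $t^{1/2}$ along each edge. The mean of the limit of $2N^2 H$ is
\[
\sum_{n \geq 1} \nu_n t^n = \sum_{k \geq 1} \frac{\varphi(k)}{k} \log \frac{1}{1 - d t^k},
\]
which is the single-trace partition function of $d$ matrix oscillators. Its singularity at $t = 1/d$ is the Hagedorn transition studied in \cite{Sundborg,AMMPV}. The proofs do not use these analogies.

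\section{Preliminaries} \label{sec:prelim}

\subsection{Words and Appell polynomials}

\begin{notation}
Words are in the letters $1, \dots, d$. A word $w$ has length $|w|$ and reversal $w^*$, and $\emp$ is the empty word. In sums over factorizations such as $w = aib$, the symbol $i$ is a letter, and the other factors may be empty unless stated otherwise.

For a $\mathrm{C}^*$-algebra $\mathcal{A}$, we consider formal series $f = \sum_w f(w) z_w$ in non-commuting variables $z_1, \dots, z_d$ that commute with the coefficients $f(w) \in \mathcal{A}$. Let $f_n$ be the part of degree $n$, and set
\[
\|f_n\| = \Bigl\| \sum_{|w| = n} f(w)^* f(w) \Bigr\|^{1/2}, \qquad \|f\|_r = \sum_{n \geq 0} r^n \|f_n\|.
\]
The series with $\|f\|_r < \infty$ form a Banach algebra $\cF_r(\mathcal{A})$, and $\tr$ is a contraction from $\cF_r(\M_N)$ to $\cF_r := \cF_r(\C)$.
\end{notation}

Let $Y$ be a self-adjoint $d$-tuple in a tracial von Neumann algebra. For $w = i_1 \dots i_n$, let $\kappa(w)$ be the free cumulant $\kappa_n(Y_{i_1}, \dots, Y_{i_n})$. It is invariant under rotation of $w$, and $\kappa(w^*) = \overline{\kappa(w)}$. We write
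\[
\kappa = \sum_{w \neq \emp} \kappa(w) z_w, \qquad c = c(Y) = \kappa - \sum_i z_i^2.
\]
Since cumulants of free tuples add,
\begin{equation} \label{eq:scaling}
c\bigl(sY + (1-s^2)^{1/2} S\bigr)_n = s^n c(Y)_n.
\end{equation}
Anshelevich's free Appell polynomials \cite{Anshelevich} are defined by
\begin{equation} \label{eq:appell}
\sum_w A_w(x) z_w = \Bigl( 1 + \kappa - \sum_i x_i z_i \Bigr)^{-1}.
\end{equation}
They form a basis of $\C\langle x_1, \dots, x_d \rangle$, and $A_w^* = A_{w^*}$. Traces of these polynomials are taken at $x = Y$. Set $G(a,b) = \tau(A_a A_b)$. The next lemma is essentially contained in \cite{Anshelevich}; we include a proof in the form we need.

\begin{lemma} \label{lem:appell}
We have $\tau(A_w) = \delta_{w,\emp}$, $\tau(x_i A_w) = \kappa(iw)$, and $\partial_i A_w = \sum_{w = aib} A_a \otimes A_b$. Moreover,
\begin{align}
G(a,b) &= \sum_{k \geq 0}\ \sum_{\substack{a = a_k \cdots a_1,\ b = b_1 \cdots b_k \\ a_j, b_j \neq \emp}}\ \prod_{j=1}^k \kappa(a_j b_j), \label{eq:gram} \\
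A_a A_b &= \sum_{a = a'a'',\ b = b'b''} G(a'',b') A_{a'b''}, \label{eq:double} \\
A_a A_v A_b &= \sum_{a = a'a'',\ b = b'b''} \Bigl[ \tau(A_{a''} A_v A_{b'}) A_{a'b''} + \sum_{\substack{v = v'uv'' \\ u \neq \emp}} G(a'',v') G(v'',b') A_{a'ub''} \Bigr]. \label{eq:triple}
\end{align}
\end{lemma}

\begin{proof}
Let $M = \tau[(1 - \sum_i Y_i y_i)^{-1}]$ be the moment series in formal variables $y_i$. The moment-cumulant relation \cite[Lecture 16]{NS} says that $M = 1 + \kappa$ under the invertible substitution $z_i = y_i M$. Then $1 + \kappa - \sum_i Y_i z_i = (1 - \sum_i Y_i y_i) M$, so the trace of \eqref{eq:appell} is $1$. Differentiating \eqref{eq:appell} gives $\partial_i A_w$. Multiplying it out on either side gives
\[
x_i A_b = A_{ib} + \sum_{b = vb'} \kappa(iv) A_{b'}, \qquad A_a x_i = A_{ai} + \sum_{a = a'u} \kappa(ui) A_{a'}.
\]
This proves $\tau(x_i A_w) = \kappa(iw)$. Evaluating $\tau(A_a x_i A_b)$ in two ways gives
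\[
G(ai,b) + \sum_{a = a'u} \kappa(ui) G(a',b) = G(a,ib) + \sum_{b = vb'} \kappa(iv) G(a,b'),
\]
which together with $G(\emp,b) = \delta_{b,\emp}$ determines $G$ by induction on $|a|$. The right side of \eqref{eq:gram} satisfies the same recursion, since for it both sides equal $\sum_{a = a'u,\, b = vb'} \kappa(uiv) G(a',b')$.

For $w = i_1 \dots i_n$, let $\partial_w$ send a monomial to the sum of $m_0 \otimes \dots \otimes m_n$ over its factorizations $m_0 x_{i_1} m_1 \cdots x_{i_n} m_n$. By what we have shown, $\tau^{\otimes (n+1)}(\partial_w A_v) = \delta_{v,w}$. Hence the coefficient of $A_w$ in any polynomial $f$ is $\tau^{\otimes(n+1)}(\partial_w f)$. Apply this to a product using the Leibniz rule. A tensor factor consisting of one nonconstant Appell polynomial has trace zero. So the differentiated letters must form an initial segment of $a$, an interval of $v$, and a final segment of $b$. This gives \eqref{eq:double} and \eqref{eq:triple}.
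\end{proof}

\subsection{Free semicircular families}

The Appell polynomials of $S$ are the Chebyshev polynomials $W_w$. They have real coefficients, the operators $W_w(S)$ are orthonormal, and
\begin{equation} \label{eq:cheb}
W_a W_b = W_{ab} + \delta_{i,j} W_{a'} W_{b'} \qquad \text{for } a = a'i,\ b = jb'.
\end{equation}
In particular, $W_{ab} = W_a W_b$ when the adjacent letters differ. Write $S_i = \ell_i + \ell_i^*$ with free creation operators $\ell_i$, and let $\ell_a$ be their product along the word $a$. Wick's formula reads $W_w(S) = \sum_{w = ab} \ell_a (\ell_{b^*})^*$. The following is a standard Haagerup-type estimate; compare \cite{Nou}.

\begin{lemma} \label{lem:haagerup}
For matrices $E_w$ of a common size,
\begin{equation} \label{eq:haagerup}
\Bigl\| \sum_{|w| = n} W_w(S) \otimes E_w \Bigr\| \leq \sum_{l=0}^n \bigl\| [E_{ab}]_{|a| = l,\, |b| = n-l} \bigr\|.
\end{equation}
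Moreover, $\| [W_{ab}(S)]_{|a| = j,\, |b| = k} \| < 6 d^{(j+k)/2}$.
\end{lemma}

\begin{proof}
The first claim follows from Wick's formula, because each row $[\ell_a]_{|a| = l}$ is an isometry. For the second, take $n = j+k$ and let $E_{ab}$ be the matrix unit in position $(a,b)$, for $|a| = j$ and $|b|=k$. If $l \leq j$, the $l$th matrix on the right of \eqref{eq:haagerup} is, after deleting zero rows and columns, a direct sum of all-ones matrices of size $d^l \times d^k$. Its norm is $d^{(n - |l-j|)/2}$, and the same holds for $l \geq j$ by symmetry. Finally, $1 + 2/(\sqrt{d} - 1) < 6$.
\end{proof}

\begin{fact} \label{fact:K}
$\mathrm{C}^*(S)$ has a unique tracial state \cite{Avitzour}. It embeds in $\mathrm{C}_r^*(\mathbb{F}_d)$, so by \cite{PV} the functional $\tau \otimes \Tr$ is integer-valued on projections in $\mathrm{C}^*(S) \otimes \M_N$.
\end{fact}

\begin{fact} \label{fact:talagrand}
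Every self-adjoint $d$-tuple satisfies $d_W(Y)^2 \leq 2H(Y) \leq I(Y)$.
\end{fact}

The first inequality is Dabrowski's free Talagrand inequality \cite{Dabrowski}. The second follows from $I(sY + (1-s^2)^{1/2}S) \leq s^2 I(Y)$, a consequence of the formula for conjugate variables of free sums in \cite[\S 3]{Voiculescu}. We also use free integration by parts \cite[\S 3]{Voiculescu}: if $S$ is free from $Y$ and $Y' = \rho Y + \sigma S$ with $\rho$, $\sigma$ real, then
\begin{equation} \label{eq:freeIBP}
\tau(S_i f(Y')) = \sigma\, \tau \otimes \tau(\partial_i f(Y')).
\end{equation}

\subsection{GUE matrices}

We write $X = X^{(N)}$, normalized by $\E \tr(X_i^2) = 1$. Traces of polynomials in $X$, and norms of matrices of such polynomials, converge in probability to those for $S$ \cite{HT}. Hence for fixed $j$ and $k$, with high probability $\|X_i\| \leq 3$ and
\begin{equation} \label{eq:flat}
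\bigl\| [W_{ab}(X)]_{|a| = j,\, |b| = k} \bigr\| \leq 6 d^{(j+k)/2}.
\end{equation}

\begin{fact}[{\cite{CD}; see also \cite[\S 5.6]{MS}}] \label{fact:CLT}
For a word $v$ whose first and last letters differ, let $\zeta_v^{(N)} = \Tr W_v(X)$. For a constant word $v = i^n$, let $\zeta_v^{(N)} = \Tr W_{i^n}(X) - \mathbf{1}_{n \geq 3} \Tr W_{i^{n-2}}(X)$. These variables converge in finite-dimensional distributions to a centered Gaussian family with $\overline{\zeta_v} = \zeta_{v^*}$, in which $\E[\zeta_v \overline{\zeta_w}]$ is the number of rotations carrying $v$ to $w$.
\end{fact}

Let $e = N^{-1} \sum_{j,k} E_{j,k} \otimes E_{j,k} \in \M_N \otimes \M_N$, where $E_{j,k}$ are the matrix units. This is a rank-one projection. Writing $\overline{y}$ for the entrywise conjugate, we have $e (y \otimes \overline{y}) e = \tr(yy^*) e$. Set
\[
\Delta = \sum_i (X_i \otimes 1 - 1 \otimes \overline{X_i})^2.
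\]

\begin{lemma} \label{lem:gap}
We have $\Delta e = 0$, and there is $\delta_0 > 0$ such that $\Delta \geq \delta_0 (1 - e)$ with high probability.
\end{lemma}

\begin{proof}
Identify $\C^N \otimes \C^N$ with $\M_N$. Then $e$ projects onto the scalars and $\langle \Delta \xi, \xi \rangle = \sum_i \|[X_i,\xi]\|_2^2$. As in \cite{CM}, choose independent Haar unitaries $U_i$ with the same eigenvectors as $X_i$, matching eigenvalues in increasing order of value and of argument in $[0,2\pi)$. Let $F$ be the semicircular distribution function and $\phi = \exp(2 \pi \sqrt{-1}\, F)$. Uniform convergence of the empirical distribution functions gives $\|U_i - \phi(X_i)\| \to 0$ in probability. Since $\phi$ is $2$-Lipschitz, computing in an eigenbasis yields
\[
\|[U_i,\xi]\|_2 \leq 2 \|[X_i,\xi]\|_2 + o(1) \|\xi\|_2.
\]
By Hastings's theorem \cite{Hastings}, $\sum_i \|[U_i,\xi]\|_2^2 \geq (2d - 2\sqrt{2d-1} - o(1)) \|\xi\|_2^2$ uniformly over traceless $\xi$. The constant is positive for $d \geq 2$.
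\end{proof}

\section{Transport from free cumulants} \label{sec:transport}

\subsection{Statement of the transport estimate}

This section involves no randomness.

\begin{proposition} \label{prop:transport}
For each $r > 1$ there are $\eps_0, C, C_1, C_2, \ldots > 0$, depending only on $d$ and $r$, with the following property. Let $Y$ be a self-adjoint $d$-tuple in a tracial von Neumann algebra with $\eps := \|c(Y)\|_r \leq \eps_0$. Then $\mathrm{C}^*(Y)$ is generated by a free semicircular family $S'$ with $\|Y_i - S_i'\| \leq C \eps$. Furthermore,
\begin{equation} \label{eq:IH}
\Bigl| I(Y) - \sum_n \|c_n\|^2 \Bigr| + \Bigl| 2H(Y) - \sum_n \frac{\|c_n\|^2}{n} \Bigr| \leq C \eps^3,
\end{equation}
and for every $m$,
\begin{equation} \label{eq:dW}
\Bigl( \sum_{n \leq m} \frac{\|c_n\|^2}{n^2} \Bigr)^{1/2} - C_m \eps^2 \leq d_W(Y) \leq \Bigl( \sum_{n} \frac{\|c_n\|^2}{n^2} \Bigr)^{1/2} + C \eps^2.
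\end{equation}
\end{proposition}

The idea of building transport by a flow is taken from \cite{DGS}, and cumulants were used to control Fisher information in \cite{JekelUnif}. We run the flow as a linear equation for Appell coefficients. The terms involving partial traces, which $\ell^2$ norms control poorly, then cancel.

Put $r_k = r^{k/5}$ for $k = 1, \dots, 4$. Below, $\eps$ is sufficiently small and $C$ may change from line to line. For $s \in [0,1]$, let $Y(s) = sY + (1-s^2)^{1/2} S$ with $S$ free from $Y$, and denote the associated objects by $\kappa^s$, $c^s$, $A_w^s$, and $G^s$. They are polynomial in $s$, and $\|c^s\|_r \leq \eps$ by \eqref{eq:scaling}.

\subsection{Algebras of Appell coefficients}

For each $s$, identify polynomials with finitely supported series through $A_w^s \leftrightarrow z_w$. Polynomial multiplication becomes a product $\star_s$ given by \eqref{eq:double}, the involution becomes $f^*(w) = \overline{f(w^*)}$, and evaluation at $Y(s)$ becomes a map $\pi_s$. Let $G_{p,q}^s$ be the matrix $[G^s(a,b)]_{|a| = p,\, |b| = q}$.

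\begin{lemma} \label{lem:banach}
We have
\[
\gamma := \sum_{p,q \geq 0} r_1^{-p-q} \sup_s \bigl( \|G_{p,q}^s\| + \|\partial_s G_{p,q}^s\| \bigr) \leq C.
\]
For $\beta \geq r_1$, the product $\star_s$ extends to $\cF_\beta$, is $C^1$ in $s$, and satisfies $\|f \star_s g\|_\beta \leq \gamma \|f\|_\beta \|g\|_\beta$. The map $\pi_s$ extends to a $*$-homomorphism $(\cF_\beta, \star_s) \to \mathrm{C}^*(Y(s))$ with $\|\pi_s(f)\| \leq \gamma \|f\|_\beta$ and $\tau(\pi_s(f)) = f(\emp)$.
\end{lemma}

\begin{proof}
By \eqref{eq:gram}, $G_{p,q}^s$ is a sum of tensor products of matrices $[\kappa^s(uv)]_{|u| = p',\, |v| = q'}$ with $p', q' \geq 1$. Such a matrix has norm at most $\mathbf{1}_{p' = q' = 1} + s^{p'+q'} \|c_{p'+q'}\|$. The weighted sum of all the terms is therefore majorized, as a power series in $s$, by $(1 - r_1^{-2} - \sum_n n s^n \|c_n\|)^{-1}$. This series and its derivative are bounded at $s = 1$ when $\eps$ is small, which bounds $\gamma$.

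The part of $f_n \star_s g_m$ with $|a''| = p$ and $|b'| = q$ in \eqref{eq:double} is the matrix product of $[f(a'a'')]$, $G_{p,q}^s$, and $[g(b'b'')]$. It has degree $n+m-p-q$ and Hilbert--Schmidt norm at most $\|f_n\| \|G_{p,q}^s\| \|g_m\|$. Summing gives the claims about $\star_s$. For finitely supported $f$, it follows that $\tau[(\pi_s(f)^* \pi_s(f))^k] \leq (\gamma \|f\|_\beta)^{2k}$ for all $k$. Since $\tau$ is faithful, $\|\pi_s(f)\| \leq \gamma \|f\|_\beta$.
\end{proof}

Next we invert the Gram matrix
\[
(\Gamma_s f)(w) := \tau\bigl(A_w^s(Y(s))^* \pi_s(f)\bigr) = \sum_b G^s(w^*,b) f(b).
\]
The argument is a sign-reversing cancellation of Cartier--Foata type \cite{CF}.

\begin{lemma} \label{lem:inverse}
There are operators $\Xi_s: \cF_r \to \cF_{r_4}$, norm-continuous in $s$, such that $\Gamma_s \Xi_s f = f$ and $\|\Xi_s f - f\|_{r_4} \leq C \eps \|f\|_r$.
\end{lemma}

\begin{proof}
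For $p, q \geq 1$, let $k_{p,q}: (\C^d)^{\otimes q} \to (\C^d)^{\otimes p}$ have matrix $[c^s(u^*v)]$, so that $\|k_{p,q}\| \leq \|c_{p+q}\|$. A \emph{move} $\mu = (j,q,p)$ is the operator $\id^{\otimes j} \otimes k_{p,q} \otimes \id$ on tensors of length at least $j+q$; it is zero on shorter tensors. A sequence of moves $\mu_1, \dots, \mu_m$, applied in this order, has a \emph{descent} at $l$ if $j_{l+1} + q_{l+1} \leq j_l$, that is, if $\mu_{l+1}$ acts entirely to the left of $\mu_l$.

Substituting $\kappa^s = \sum_i z_i^2 + c^s$ in \eqref{eq:gram} shows that $\Gamma_s$ is the sum of $\mu_m \cdots \mu_1$ over all sequences, including the empty one, that have a descent at every $l \in \{1,\dots,m-1\}$. Define $\Xi_s$ as the sum of $(-1)^m \mu_m \cdots \mu_1$ over all sequences with no descent.

To bound this sum on tensors of length $n$, fix the $p_l$ and $q_l$ and let $P = p_1 + \dots + p_m$. If there is no descent and the composition is nonzero, the integers $j_l + q_1 + \dots + q_l$ are strictly increasing and lie in $[1, n+P]$. So with $\eta = r/r_4 - 1$, the number of choices for the $j_l$ is at most
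\[
\binom{n+P}{m} \leq \eta^{-m} (1+\eta)^{n+P}.
\]
The output has length at most $n + P$. Hence
\[
\|\Xi_s f_n - f_n\|_{r_4} \leq r^n \|f_n\| \sum_{m \geq 1} \Bigl( \eta^{-1} \sum_{p,q \geq 1} r^p \|c_{p+q}\| \Bigr)^m \leq C \eps\, r^n \|f_n\|.
\]
These bounds hold term by term and uniformly in $s$, which gives continuity. Combined with the majorant in Lemma \ref{lem:banach}, they show that the expansion of $\Gamma_s \Xi_s f$ converges absolutely in each degree.

In that expansion, a sequence of length $m \geq 1$ occurs with sign $(-1)^l$ for each $l \in \{0,\dots,m\}$ such that $\mu_1, \dots, \mu_l$ has no descent and $\mu_{l+1}, \dots, \mu_m$ has only descents. For such an $l$ to exist, the descent set must be $\{h, \dots, m-1\}$ for some $1 \leq h \leq m$. Then the possible values are exactly $l = h-1$ and $l = h$, and they cancel. Only the empty sequence remains.
\end{proof}

\subsection{The flow}

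Let $f_i^s = \sum_w s^{|w|} c(iw^*) z_w$. Then $\|f_i^s\|_r \leq \eps$ and $(f_i^s)^* = f_i^s$. Let $v_i^s$ be the self-adjoint part of $\Xi_s f_i^s$. By Lemma \ref{lem:inverse} and traciality, $v_i^s$ is continuous in $s$ and
\begin{equation} \label{eq:velocity}
\tau\bigl( \pi_s(v_i^s) A_w^s(Y(s)) \bigr) = s^{|w|} c(iw), \qquad \|v_i^s - f_i^s\|_{r_4} \leq C \eps^2.
\end{equation}
By Lemma \ref{lem:appell}, $\tau(x_i A_w^s) - \tau \otimes \tau(\partial_i A_w^s) = s^{|w|+1} c(iw)$. So the conjugate variables of $Y(s)$ are $Y_i(s) - s \pi_s(v_i^s)$, and
\[
I(Y(s)) = s^2 \sum_i \sum_w \overline{v_i^s(w)} f_i^s(w) = \sum_n s^{2n} \|c_n\|^2 + O(s^2 \eps^3).
\]
Setting $s = 1$, and integrating against $ds/s$, proves \eqref{eq:IH}.

For $0 < s < 1$ we have $\dot{Y}_i(s) = s^{-1}(Y_i(s) - (1-s^2)^{-1/2} S_i)$. By \eqref{eq:freeIBP} and \eqref{eq:velocity}, $\dot Y_i(s)$ and $\pi_s(v_i^s)$ have the same trace against every polynomial in $Y(s)$. Thus, with $D_i^\circ$ the cyclic derivative, every polynomial $g$ satisfies
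\begin{equation} \label{eq:continuity}
\frac{d}{ds} \tau\bigl(g(Y(s))\bigr) = \sum_i \tau\bigl( D_i^\circ g(Y(s))\, \pi_s(v_i^s) \bigr).
\end{equation}
This extends to $s \in [0,1]$ by continuity.

Let $\delta_s: \C\langle x \rangle \to (\cF_{r_4}, \star_s)$ be the derivation with $\delta_s(x_i) = v_i^s$. On finitely supported series define
\[
\cL_s z_w = \dot{A}_w^s + \delta_s(A_w^s),
\]
where the polynomial $\dot{A}_w^s$ is identified with a series at time $s$. Since $d/ds + \delta_s$ obeys the Leibniz rule on families of polynomials,
\begin{equation} \label{eq:leibniz}
(\partial_s + \cL_s)(f \star_s g) = (\cL_s f) \star_s g + f \star_s (\cL_s g)
\end{equation}
for $f$ and $g$ independent of $s$. Also $\cL_s z_\emp = 0$ and $\cL_s(f^*) = (\cL_s f)^*$. Finally, \eqref{eq:continuity} gives
\begin{equation} \label{eq:tracezero}
(\cL_s z_w)(\emp) = \frac{d}{ds} \tau\bigl(A_w^s(Y(s))\bigr) = 0.
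\end{equation}

\begin{lemma} \label{lem:generator}
For $r_1 \leq \beta < \alpha \leq r_4$, the map $\cL_s$ extends to an operator $\cF_\alpha \to \cF_\beta$ of norm at most $C \eps / \log(\alpha/\beta)$, norm-continuous in $s$.
\end{lemma}

\begin{proof}
Differentiating \eqref{eq:appell} gives
\[
\cL_s z_w = \sum_{w = aib} z_a \star_s v_i^s \star_s z_b - \sum_{w = aub,\ u \neq \emp} \dot{\kappa}^s(u)\, z_a \star_s z_b.
\]
Expand the first sum by \eqref{eq:triple} and the second by \eqref{eq:double}. Consider the terms from the first summand in \eqref{eq:triple}, together with all terms of the second sum. Each retains an initial segment $a'$ and a final segment $b''$ of $w$. For a fixed factorization $w = a' y b''$, the total coefficient of $z_{a'b''}$ in these terms is $(\cL_s z_y)(\emp)$, which vanishes by \eqref{eq:tracezero}. What remains is
\[
\cL_s z_w = \sum_{w = a'a''ib'b''}\ \sum_{v', v'',\ u \neq \emp} G^s(a'',v')\, v_i^s(v'uv'')\, G^s(v'',b')\, z_{a'ub''}.
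\]
Let $|w| = n$. Fix $|a'|$, which has at most $n$ values, and fix the lengths $p, p', h, q', q$ of $a'', v', u, v'', b'$. The corresponding terms define an operator $\id \otimes \Theta \otimes \id$ with
\[
\|\Theta\| \leq \|\Theta\|_{\mathrm{HS}} \leq \|G_{p,p'}^s\|\, \|G_{q',q}^s\| \sum_i \|(v_i^s)_{p'+h+q'}\|.
\]
It changes the degree by $h - p - q - 1 \leq (p'+h+q') - (p+p') - (q+q')$. Summing over the lengths,
\[
\|\cL_s f_n\|_\beta \leq n \beta^n \|f_n\|\, \gamma^2 \sum_i \|v_i^s\|_\beta \leq C \eps\, n \beta^n \|f_n\|.
\]
Now use $n \beta^n \leq \alpha^n / \log(\alpha/\beta)$. Continuity follows from the same estimate and the continuity of $G^s$ and $v_i^s$.
\end{proof}

\begin{proof}[Conclusion of the proof of Proposition \ref{prop:transport}]
We solve $\dot{f}_s = -\cL_s f_s$ by Ovsyannikov's method. Define
\[
U_{s,s_0} = \sum_{m \geq 0} (-1)^m \int_{s_0}^s \int_{s_0}^{s_1} \cdots \int_{s_0}^{s_{m-1}} \cL_{s_1} \cdots \cL_{s_m}\, ds_m \cdots ds_1.
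\]
Divide $[\log r_k, \log r_{k+1}]$ into $m$ equal steps and apply Lemma \ref{lem:generator} on each. The $m$th term then has norm at most $(C \eps m)^m / m! \leq (3C\eps)^m$ as a map $\cF_{r_{k+1}} \to \cF_{r_k}$, for $k = 1, 2, 3$. So for $f \in \cF_{r_3}$, the path $f_s = U_{s,s_0} f$ is continuous in $\cF_{r_2}$ and solves the equation in $\cF_\beta$ for $r_1 \leq \beta < r_2$. Iterating the integral equation, the same bound shows that a solution which is continuous in $\cF_{r_2}$ is determined by its value at one time.

By Lemmas \ref{lem:banach} and \ref{lem:generator}, the identity \eqref{eq:leibniz} extends to $f, g \in \cF_\beta$ with $\beta > r_1$. Hence if $f_s$ and $g_s$ are solutions, so are $f_s \star_s g_s$ and $f_s^*$. By uniqueness,
\[
U_{0,1}: (\cF_{r_3}, \star_1) \to (\cF_{r_2}, \star_0)
\]
is a unital $*$-homomorphism, and $U_{0,1} U_{1,0} z_i = z_i$. By \eqref{eq:tracezero}, it preserves $f(\emp)$. Thus $\pi_1(f)$ and $\pi_0(U_{0,1} f)$ have the same $*$-moments, and so the same norm. We obtain a trace-preserving embedding $\phi: \mathrm{C}^*(Y) \to \mathrm{C}^*(S)$ with $\phi \circ \pi_1 = \pi_0 \circ U_{0,1}$. Its range contains $S_i = \pi_0(z_i)$, so it is an isomorphism. Let $S_i' = \phi^{-1}(S_i)$.

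We have $Y_i = \pi_1(z_i + c(i) z_\emp)$ and $\cL_s z_i = v_i^s - c(i) z_\emp$. The first two terms of the series for $U_{0,1}$, together with \eqref{eq:velocity}, give in operator norm
\begin{equation} \label{eq:firstorder}
Y_i = S_i' + \sum_w \frac{c(iw^*)}{|w|+1} W_w(S') + O(\eps^2).
\end{equation}
This proves $\|Y_i - S_i'\| \leq C\eps$ and the upper bound in \eqref{eq:dW}.

For the lower bound, let $g_i$ be the self-adjoint polynomial given by the terms with $|w| < m$ in the sum in \eqref{eq:firstorder}, and let $\|g\|^2 = \sum_{n \leq m} \|c_n\|^2/n^2$. Put $\widetilde{W}_v = W_v - W_u$ if $v = juj$ for a letter $j$, and $\widetilde{W}_v = W_v$ otherwise. From \eqref{eq:cheb} we get $D_i^\circ \widetilde{W}_v = \sum_{v = aib} W_{ba}$. By cyclic invariance of $c$, it follows that $g_i = D_i^\circ V$ for
\[
V = \sum_{1 \leq |v| \leq m} |v|^{-2} c(v^*) \widetilde{W}_v.
\]
Since $\|Y_i\| \leq 3$, Taylor's formula shows that for every semicircular family $S''$ in an algebra containing $Y$,
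\[
\tau(V(Y)) - \tau(V(S'')) = \sum_i \tau\bigl( g_i(S'') (Y_i - S_i'') \bigr) + O\Bigl( C_m \|g\| \sum_i \|Y_i - S_i''\|_2^2 \Bigr).
\]
The left side does not depend on $S''$. For $S'' = S'$, the right side is $\|g\|^2 + O(C_m \|g\| \eps^2)$ by \eqref{eq:firstorder}. Letting $S''$ approach the infimum defining $d_W(Y) \leq C\eps$, we see that its modulus is at most $\|g\| d_W(Y) + O(C_m \|g\| \eps^2)$. This completes \eqref{eq:dW}.
\end{proof}

\section{The subcritical phase} \label{sec:sub}

\subsection{Free cumulants of GUE matrices}

For fixed $N$, the moments of $X$ of very high order are far from semicircular. We therefore need an estimate that controls cumulants of all orders at once.

\begin{proposition} \label{prop:cumulants}
Let $c = c(X^{(N)})$, computed in $(\M_N,\tr)$. For every $R < d^{-1/2}$ we have $\|c\|_R = O_{\mathbb{P}}(1/N)$. Moreover, $(N^2 \|c_n\|^2)_{n \geq 1}$ converges to $(n Q_n)_{n \geq 1}$ in finite-dimensional distributions.
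\end{proposition}

\begin{proof}
Fix $R < R' < d^{-1/2}$, and set
\[
L = 1 + \sum_i z_i^2 - \sum_i X_i z_i, \qquad \bW = L^{-1} = \sum_w W_w(X) z_w, \qquad h = \tr(\bW) - 1.
\]

\textbf{Step 1: $\bW$ is bounded.} Choose $m$ with $12 (R' \sqrt{d})^m \leq 1/2$. Let $\Omega_N$ be the compact set of tuples satisfying $\|\bW_n\| \leq 6 d^{n/2}$ for $n \leq m+1$. By \eqref{eq:flat}, $X \in \Omega_N$ with high probability. We have
\[
L \sum_{n \leq m} \bW_n = 1 - E, \qquad E = \bW_{m+1} - \sum_i z_i^2\, \bW_m,
\]
and $\|E\|_{R'} \leq 1/2$ on $\Omega_N$. Hence $\|\bW\|_{R'} \leq K := 12/(1 - R'\sqrt{d})$ there. By a Neumann series, $\|\bW\|_{R'} \leq 2K$ for all tuples within operator-norm distance $1/(2K)$ of $\Omega_N$. Each coefficient of $h$ tends to zero, so the bound at radius $R'$ implies that $\|h\|_R \to 0$ in probability.

\textbf{Step 2: $\|h\|_R = O_{\mathbb{P}}(1/N)$.} Let
\[
\omega_i(w) = \tr(X_i W_w(X)) - \tr \otimes \tr(\partial_i W_w(X)).
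\]
Write $X_i = N^{-1} \sum_b g_b\, b$, where $b$ runs over a $\tr$-orthonormal basis of self-adjoint matrices and $g$ is a standard Gaussian vector. For a Lipschitz vector field $F$, two Gaussian integrations by parts give
\[
\E |\langle g, F \rangle - \operatorname{div} F|^2 \leq \E |F|^2 + \E \|\nabla F\|_{\mathrm{HS}}^2.
\]
For the field with components $\tr(b W_w(X))$, the expression on the left is $N \omega_i(w)$. We apply the inequality to this field multiplied by the cutoff $\psi = \max(0, 1 - 2K \operatorname{dist}(X,\Omega_N))$. The cutoff is $2K N^{-1/2}$-Lipschitz in $g$, and almost everywhere on $\Omega_N$ we have $\psi = 1$ and $\nabla \psi = 0$. Hence
\[
N^2\, \E\bigl[ \mathbf{1}_{\Omega_N} |\omega_i(w)|^2 \bigr] \leq C\, \E\bigl[ \mathbf{1}_{\psi > 0} \bigl( \|W_w(X)\|_2^2 + \|\partial_i W_w(X)\|_2^2 \bigr) \bigr],
\]
where the last norm is taken with respect to $\tr \otimes \tr$. By Step 1 and $\partial_i W_w = \sum_{w = aib} W_a \otimes W_b$, the sum of the right side over $|w| = n$ is at most $C(n+1)^2 (R')^{-2n}$. Therefore $\|\omega_i\|_R = O_{\mathbb{P}}(1/N)$.

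As series, $\omega_i = \tr(X_i \bW) - (1+h) z_i (1+h)$. Taking the trace of $L \bW = 1$ thus gives
\[
h - \Bigl( \sum_i z_i h z_i \Bigr)(1 + h) = \sum_i z_i \omega_i.
\]
Here $\|\sum_i z_i h z_i\|_R = R^2 \sqrt{d}\, \|h\|_R$ and $R^2 \sqrt{d} < 1$. Since $\|h\|_R \to 0$, the claim follows.

\textbf{Step 3: from $h$ to $c$.} By Lemma \ref{lem:appell}, $y = c$ solves $\tr[(L + y)^{-1}] = 1$. It is the only scalar formal solution without constant term, because the equation determines $y_n$ from lower-order coefficients. For small $y \in \cF_R$, the equation reads
\[
\Lambda y = h + \tr\bigl[ \bW y \bW y (L+y)^{-1} \bigr], \qquad \Lambda y := \sum_{a,b} \tr(W_a(X) W_b(X))\, z_a y z_b.
\]
On $\Omega_N$, the part of $\Lambda$ with $|a| = p$ and $|b| = q$ has norm at most $R^{p+q} \|\bW_p\| \|\bW_q\| \leq K^2 (R/R')^{p+q}$. The coefficients converge in probability. So $\Lambda$ converges in operator norm on $\cF_R$ to $y \mapsto \sum_a z_a y z_{a^*}$, whose inverse is $y \mapsto y - \sum_i z_i y z_i$.

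On a ball of radius $\eta \leq 1/(2K)$, the nonlinear term is $O(\eta^2)$ and $O(\eta)$-Lipschitz, uniformly in $N$. The contraction principle now gives, with high probability, a solution $y = \Lambda^{-1} h + O(\|h\|_R^2)$ in $\cF_R$ without constant term. It must equal $c$. Hence $\|c\|_R = O_{\mathbb{P}}(1/N)$, and
\[
N \Bigl\| c - h + \sum_i z_i h z_i \Bigr\|_R \to 0 \quad \text{in probability.}
\]

\textbf{Step 4: the limit law.} Every nonconstant word has a rotation whose first and last letters differ, and $c$ is rotation invariant. By Step 3, $N c(v) - \zeta_v^{(N)} \to 0$ in probability for the words in Fact \ref{fact:CLT}. So the vectors $N c_n$ converge to independent Gaussian vectors. The $n$th takes values in the space of rotation-invariant self-adjoint series of degree $n$, which has real dimension $\nu_n$. Its covariance there is $n$ times the identity, so its squared norm has the law of $nQ_n$.
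\end{proof}

\subsection{Conclusion for $t \leq 1/d$}

\begin{proof}[Proof of Theorem \ref{thm:algebra} (1) and Theorem \ref{thm:distances} (1), (2)]
Let $t < 1/d$ and choose $r > 1$ with $r t^{1/2} < d^{-1/2}$. By \eqref{eq:scaling} and Proposition \ref{prop:cumulants},
\[
\eps_N := \|c(Y_t^{(N)})\|_r = \|c(X^{(N)})\|_{r t^{1/2}} = O_{\mathbb{P}}(1/N).
\]
So Proposition \ref{prop:transport} applies with high probability, which proves Theorem \ref{thm:algebra} (1).

For each $m$, the vector $(N^2 \|c(Y_t^{(N)})_n\|^2)_{n \leq m}$ converges in distribution to $(n t^n Q_n)_{n \leq m}$. The sum of the remaining entries is at most $r^{-2m} (N \eps_N)^2$. Letting $N \to \infty$ and then $m \to \infty$ in \eqref{eq:IH} and \eqref{eq:dW} proves Theorem \ref{thm:distances} (1).

Finally, a change of variables gives $2H(Y_t^{(N)}) = \int_0^t I(Y_u^{(N)})\, du/u$. By \eqref{eq:freeIBP},
\[
I(Y_u^{(N)}) \leq \sum_i \|Y_{u,i}^{(N)} - (1-u)^{-1/2} S_i\|_2^2 \leq Cu
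\]
whenever $u \leq 1/d$ and $\|X_i\| \leq 3$. Thus $H(Y_{1/d}^{(N)}) \leq H(Y_t^{(N)}) + C(1/d - t)$ for $t < 1/d$, with high probability. Hence $H(Y_{1/d}^{(N)}) \to 0$ in probability, and Fact \ref{fact:talagrand} gives the same for $d_W$.
\end{proof}

\section{The supercritical phase} \label{sec:super}

In this section $t > 1/d$ and $Y = Y_t^{(N)}$. We write
\[
\rho = t^{1/2}, \qquad \sigma = (1-t)^{1/2}, \qquad \lambda = \rho \sqrt{d} > 1, \qquad \overline{W}_w = \overline{W_w(X)}.
\]
The symbol $o(1)$ denotes a term whose norm tends to zero in probability as $N \to \infty$ with all other parameters fixed. Estimates that use \eqref{eq:flat} or Lemma \ref{lem:gap} hold with high probability. We regard $e$ as an element of $(\M_N * \cM) \otimes \M_N$.

\subsection{The Wasserstein distance}

As in \cite{GJNS}, the obstruction comes from the finite dimensionality of $\M_N$.

\begin{proof}[Proof of Theorem \ref{thm:distances} (3)]
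Choose $n$ with $\lambda^n > 6(n+1)$. Let $S''$ be a semicircular family in an algebra containing $\mathrm{W}^*(Y)$. After taking an amalgamated free product over $\mathrm{W}^*(Y)$, we may assume that this algebra contains $\M_N * \cM$. Define
\[
\Phi(y) = \sum_{|w| = n} \tau\bigl( W_w(y) W_w(X)^* \bigr) = N^2 (\tau \otimes \tr) \Bigl( e \sum_{|w| = n} W_w(y) \otimes \overline{W}_w \Bigr).
\]
The functional $N^2 (\tau \otimes \tr)(e\, \cdot)$ is a state. So \eqref{eq:haagerup} and \eqref{eq:flat} give $|\Phi(S'')| \leq 6(n+1) d^{n/2}$, uniformly in $S''$. On the other hand, $(X,S)$ converges in law to a free semicircular $2d$-tuple, so
\[
\Phi(Y) = d^n \rho^n + o(1) = \lambda^n d^{n/2} + o(1).
\]
On tuples of norm at most $5$, the function $\Phi$ is Lipschitz for $\|\cdot\|_2$ with a constant depending only on $n$ and $d$. Hence $d_W(Y)$ is bounded below, and Fact \ref{fact:talagrand} finishes the proof.
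\end{proof}

\subsection{Normal ordering}

Realize $L^2(\M_N * \cM)$ as the full Fock space over $\M_N$, as in \cite{Shlyakhtenko}. Then $S_i = \ell_i + \ell_i^*$ with
\begin{equation} \label{eq:creation}
\ell_i^* y \ell_j = \delta_{i,j} \tr(y) \qquad \text{for } y \in \M_N.
\end{equation}
Set $K_\emp = 1$, and for $a \neq \emp$ set
\[
K_a = \sum_{p \geq 1}\ \sum_{a = u_1 i_1 \cdots u_p i_p} \sigma^p \rho^{|a| - p}\, W_{u_1}(X) \ell_{i_1} \cdots W_{u_p}(X) \ell_{i_p}.
\]

\begin{lemma} \label{lem:normal}
For every word $w$,
\begin{equation} \label{eq:normal}
W_w(Y) = \sum_{w = aub} \rho^{|u|} K_a W_u(X) (K_{b^*})^* + o(1).
\end{equation}
Moreover, for fixed $j + l \leq n$, with high probability all families $(Z_w)_{|w| = n}$ in $\M_N$ satisfy
\begin{equation} \label{eq:block}
\Bigl\| \sum_{\substack{|a| = j,\ |b| = l \\ |u| = n-j-l}} K_a W_u(X) (K_{b^*})^* \otimes Z_{aub} \Bigr\| \leq 7 d^{(n-j-l)/2}\, \bigl\| [Z_{a'b}]_{|a'| = n-l,\, |b| = l} \bigr\|.
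\end{equation}
\end{lemma}

\begin{proof}
Since $\rho^2 + \sigma^2 = 1$, the generating function of $W_w(\rho x + \sigma y)$ is that of the Chebyshev polynomials in the $2d$ variables $(x,y)$, evaluated at $(\rho z, \sigma z)$. Thus $W_w(Y)$ is a sum over colorings of the letters of $w$ by $X$ or $S$, with weight $\rho$ or $\sigma$ per letter. By \eqref{eq:cheb}, each coloring contributes the product of the Chebyshev polynomials of its maximal monochromatic runs.

Expand each $S$-run by Wick's formula. If an annihilation operator precedes a creation operator, the term contains a factor $\ell_i^* W_u(X) \ell_j$ with $u \neq \emp$, which is $o(1)$ by \eqref{eq:creation}. In the other terms, let $a$ end at the last creation operator and let $b$ begin at the first annihilation operator. This gives \eqref{eq:normal}.

Next let $|a| = |a'| \geq 1$. Contracting $K_a^* K_{a'}$ from the inside by \eqref{eq:creation} produces factors
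\[
\delta_{i,i'} \tr(W_u(X)^* W_{u'}(X)) = \delta_{i,i'} \delta_{u,u'} + o(1).
\]
Since the lengths agree, only identical factorizations survive, and $K_a^* K_{a'} = \sigma^2 \delta_{a,a'} + o(1)$. Hence each row $[K_a]_{|a| = j}$ has norm at most $1 + o(1)$. The operator in \eqref{eq:block} is the product of the row $[K_a W_u(X) \otimes 1]_{au}$, the matrix $[1 \otimes Z_{aub}]_{au,b}$, and the column $[(K_{b^*})^* \otimes 1]_b$. By \eqref{eq:flat}, the row has norm at most $6 d^{(n-j-l)/2} + o(1)$.
\end{proof}

\subsection{Construction of the projection}

The projection $e$ is close to a polynomial in $X \otimes 1$ and $1 \otimes \overline{X}$. We would like to replace $X \otimes 1$ by $Y \otimes 1$. To suppress the error that this causes, we pad the polynomial on both sides with long words.

\begin{lemma} \label{lem:T}
With high probability there is $T \in \mathrm{C}^*(Y) \otimes \M_N$ such that
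\[
\|T - TeT\| \leq 1/10, \qquad \|eTe - e\| \leq 1/10.
\]
\end{lemma}

\begin{proof}
We use two integers $k$ and $m$, chosen at the end. Constants $C$ depend only on $d$ and $t$, while $C_k$ may also depend on $k$.

\textbf{The central polynomial.} Let $P = (1 - \Delta/(36d))^k$. By Lemma \ref{lem:gap}, $\|P - e\| \leq \theta^k$ for a constant $\theta < 1$. Write $J_w = W_w(X) \otimes \overline{W}_w$. Let $w_1$ and $w_2$ be the constant words of length $2k+1$ in the letters $1$ and $2$ respectively. Since $\|W_{w_i}(S)\| = 2k+2$, we have $\|J_{w_i}\| \leq C k^2$.

Expand in Chebyshev polynomials of the first tensor factor:
\[
J_{w_1} P J_{w_2} = \sum_v W_v(X) \otimes q_v.
\]
The sum is finite, and the $q_v$ are fixed polynomials in $\overline{X}$, so $\|q_v\| \leq C_k$. As $P$ has degree at most $2k$, formula \eqref{eq:cheb} shows that every word $v$ occurring here begins with $1$ and ends with $2$.

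\textbf{Definition of $T$.} Let $\alpha$ range over the words of length $m$ ending with $2$, and $\beta$ over the words of length $m$ beginning with $1$. There are $d^{m-1}$ of each. Set
\[
T = d^{2-2m} \sum_{\alpha, v, \beta} \rho^{-|\alpha v \beta|}\, W_{\alpha v \beta}(Y) \otimes \overline{W}_\alpha\, q_v\, \overline{W}_\beta.
\]
By \eqref{eq:normal}, $T = \sum_{v,j,l} T_{v,j,l} + o(1)$, where
\[
T_{v,j,l} = d^{2-2m} \rho^{-j-l} \sum_{\alpha,\beta} K_a W_u(X) (K_{b^*})^* \otimes \overline{W}_\alpha\, q_v\, \overline{W}_\beta
\]
and $\alpha v \beta = aub$ is the factorization with $|a| = j$ and $|b| = l$.

\textbf{Terms with $j > m$ or $l > m$.} Fix $v$. Let $Z_w = \overline{W}_\alpha q_v \overline{W}_\beta$ if $w = \alpha v \beta$, and $Z_w = 0$ otherwise. Wherever $w$ is cut, the resulting matrix $[Z_{a'b}]$ has norm at most $36 d^m \|q_v\|$. Indeed, if the cut falls within $\beta = \beta_1 \beta_2$, then up to zero rows and columns it is the product of an amplification of the column $[\overline{W}_\alpha]$, of $q_v$, and of a submatrix of $[\overline{W}_{\beta_1 \beta_2}]$, so \eqref{eq:flat} applies. A cut within $\alpha$ is symmetric, and a cut within $v$ gives a column times $q_v$ times a row.

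Now \eqref{eq:block} yields
\[
\|T_{v,j,l}\| \leq C d^{-2m} \rho^{-j-l}\, d^{(2m + |v| - j - l)/2}\, d^m \|q_v\| \leq C_k \lambda^{-j-l}.
\]
Since $\lambda > 1$, the terms with $\max(j,l) > m$ have total norm at most $C_k \lambda^{-m}$.

\textbf{Terms with $j, l \leq m$.} Here $\alpha = a \alpha'$, $\beta = \beta' b$, and $u = \alpha' v \beta'$. By our choice of first and last letters, $W_u = W_{\alpha'} W_v W_{\beta'}$. These terms therefore sum to $V J_{w_1} P J_{w_2} V'$, where
\begin{align*}
V &= d^{1-m} \sum_{\alpha} \sum_{\alpha = a\alpha'} \rho^{-|a|} K_a W_{\alpha'}(X) \otimes \overline{W}_\alpha, \\
V' &= d^{1-m} \sum_{\beta} \sum_{\beta = \beta' b} \rho^{-|b|} W_{\beta'}(X) (K_{b^*})^* \otimes \overline{W}_\beta.
\end{align*}
By \eqref{eq:block} and \eqref{eq:flat}, the part of $V$ with $|a| = j$ has norm at most $42 d \lambda^{-j}$, and similarly for $V'$. So $\|V\|, \|V'\| \leq C$, independently of $m$. Put $B = V J_{w_1}$, $B' = J_{w_2} V'$, and $T_0 = B e B'$. We have shown that
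\begin{equation} \label{eq:T0}
\|B\|, \|B'\| \leq C k^2, \qquad \|T - T_0\| \leq C k^4 \theta^k + C_k \lambda^{-m} + o(1).
\end{equation}

\textbf{Compression by $e$.} For $y \in \M_N$, formula \eqref{eq:creation} gives
\[
\|e (y \ell_i \otimes 1)\|^2 = \bigl\| (\tr \otimes \id)\bigl[ (y^* \otimes 1) e (y \otimes 1) \bigr] \bigr\| \leq \|y\|^2 / N^2.
\]
So the terms of $V$ with $a \neq \emp$ contribute $o(1)$ to $eBe$. Since $J_\alpha J_{w_1} = J_{\alpha w_1}$,
\[
eBe = d^{1-m} \sum_\alpha \tr\bigl( W_{\alpha w_1}(X) W_{\alpha w_1}(X)^* \bigr)\, e + o(1) = e + o(1).
\]
In the same way $eB'e = e + o(1)$. It follows that $e T_0 e = e + o(1)$ and
\[
T_0 e T_0 = B (eB'e)(eBe) B' = T_0 + o(1).
\]

\textbf{Choice of parameters.} Let $\eta = \|T - T_0\|$. Since $\|T_0\| \leq Ck^4$,
\[
\|eTe - e\| \leq \eta + o(1), \qquad \|T - TeT\| \leq \eta(1 + Ck^4 + \eta) + o(1).
\]
By \eqref{eq:T0}, both are at most $1/10$ with high probability if we first choose $k$ so that $k^8 \theta^k$ is small, and then choose $m$ large.
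\end{proof}

\begin{proof}[Conclusion of the proof of Theorem \ref{thm:algebra}]
It remains to prove (2). Take $T$ from Lemma \ref{lem:T} and let $Z = TeT$. Both lie in $(\M_N * \cM) \otimes \M_N$, which has the faithful trace $\tau \otimes \tr$, and $e$ has trace $N^{-2}$.

From $\|eTe - e\| \leq 1/10$ we get $e T^* T e \geq 0.81 e$ and $e T T^* e \geq 0.81 e$. The first inequality gives
\[
0.81\, T^* e T \leq Z^* Z \leq \|T\|^2\, T^* e T.
\]
The second shows that the support projection $p_0$ of $T^* e T$ is equivalent to $e$ and that $T^* e T \geq 0.81 p_0$. So the generalized singular numbers $\mu_s(Z)$ are at least $0.81$ for $s < N^{-2}$ and vanish for $s \geq N^{-2}$.

We have $|\mu_s(T) - \mu_s(Z)| \leq \|T - Z\| \leq 1/10$ by \cite{FK}. Hence the spectral distribution of $|T|$ gives mass $N^{-2}$ to $[0.71,\infty)$ and the remaining mass to $[0,0.1]$. By faithfulness of the trace, $|T|$ has no spectrum in $(0.1,0.71)$. Therefore $p = \mathbf{1}_{[1/2,\infty)}(|T|)$ belongs to $\mathrm{C}^*(Y) \otimes \M_N$, and $(\tau \otimes \Tr)(p) = 1/N$. For $N \geq 2$ this is not an integer, so $\mathrm{C}^*(Y) \not\cong \mathrm{C}^*(S)$ by Fact \ref{fact:K}.
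\end{proof}

\end{document}
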